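# Posterior Consistency for Stick-Breaking Mixtures: An Exact Criterion When the Beta Parameters Are Bounded Below

Claude

*Autonomous unpublished manuscript*

A stick-breaking prior is indexed by two sequences of beta parameters. For sequences that are bounded away from zero, and otherwise arbitrary, we determine exactly which priors make the conjugate normal means mixture model consistent at every mixing distribution. The condition is that $2n$ draws from the prior form $n$ prescribed, distinct tied pairs with probability at least $\exp(-Cn^2)$. An equivalent form is explicit in the parameters. When it holds, Schwartz's consistency theorem is valid with $\mathcal L_1$ support in place of Kullback–Leibler support, for every strictly positive kernel and every base measure. When it fails, the normal means posterior is inconsistent at a topologically generic mixing distribution. Every Pitman–Yor process satisfies the condition, and a prior with $\mathrm{Beta}(k^\alpha,k^\beta)$ sticks, $\alpha,\beta\ge0$, satisfies it exactly when $\alpha\le\max(1,\beta)$. A Pitman–Yor process truncated at $N_n$ terms, as in blocked Gibbs sampling, remains consistent at every mixing distribution if and only if $\liminf N_n/n>0$.

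KEY WORDS: Blocked Gibbs sampler; Kullback–Leibler support; Pitman–Yor process; Posterior inconsistency; Prediction rule; Truncation.

## 1. INTRODUCTION

This article asks which stick-breaking priors can be relied on to recover the truth in a mixture model. Ishwaran and James (2001) introduced the class as a common framework for the Dirichlet process, the Pitman–Yor process and many other random measures. Their blocked Gibbs sampler is equally easy to run for any choice of the beta parameters. It is therefore natural to ask which choices are statistically sound.

The standard theory does not answer this. It rests on the theorem of Schwartz (1965), which requires the true density to be in the Kullback–Leibler support of the prior. See Ghosal, Ghosh, and Ramamoorthi (1999), Lijoi, Prünster, and Walker (2005), Tokdar (2006), Wu and Ghosal (2008), and Canale and De Blasi (2017) for mixtures. A recent preprint (arXiv:2612.37389) weakens the remaining assumptions for normal location mixtures but keeps this one. Kleijn and Zhao (2013) exchanged it for integrability conditions on likelihood ratios, and Baraud and Birgé (2020) avoided it by replacing the likelihood. In the normal means model studied by Ishwaran and James, the Kullback–Leibler support contains no distribution with an infinite second moment, whatever the beta parameters.

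A separate literature treats data drawn directly from the random measure. It begins with the tail-free theorems of Freedman (1963) and Fabius (1964), and includes James (2008), Jang, Lee, and Lee (2010), De Blasi, Lijoi, and Prünster (2013), and Hjort (2026). There the Dirichlet process is the only Pitman–Yor process that is consistent at every distribution.

For mixtures we find a different dividing line. A vanishing fraction of remote observations can occupy many atoms, and the remaining data must then obtain atoms of their own. Consistency everywhere holds exactly when the prior lets them do so at an affordable cost. To our knowledge this is the first necessary and sufficient condition of its kind for stick-breaking mixtures. It requires no monotonicity or regular variation of the parameters.

### 1.1 Stick-Breaking Mixtures

Let $V_k\sim\mathrm{Beta}(a_k,b_k)$ and $Z_k\sim H$ all be independent. The $\mathcal P_\infty(\mathbf a,\mathbf b)$ prior $\Pi$ is the law of

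$$P=\sum_{k\ge1}p_k\delta_{Z_k},\qquad p_k=V_k\prod_{j<k}(1-V_j).$$

We assume throughout that $\sum_k\log(1+a_k/b_k)=\infty$, so that the weights sum to 1 (Ishwaran and James 2001, Lemma 1), and that

$$a_k\ge c,\quad b_k\ge c\quad\text{for all }k\text{ and some }c\in(0,1].\tag{1}$$

A *kernel* is a jointly measurable family of densities $f(x|y)$ with respect to a $\sigma$-finite measure. Given $P$, the model treats $\mathbf X=(X_1,\dots,X_n)$ as iid with density $f_P=\int f(\cdot|y)P(dy)$ and distribution $F_P$. There is no additional finite dimensional parameter.

The data are in fact iid with density $f_0$ and distribution $F_0$. We say that $f_0$ is in the $\mathcal L_1$ *support* if $\Pi(\|f_P-f_0\|_1<\delta)>0$ for all $\delta>0$. The posterior is *weakly consistent* if, for each bounded measurable $\varphi$ and each $\eta>0$,

$$\Pi(|F_P\varphi-F_0\varphi|>\eta\mid\mathbf X)\to0\quad\text{a.s.}\tag{2}$$

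Our test case is the model of Ishwaran and James (2001, Section 6),

$$(X_i|Y_i)\sim\mathrm N(Y_i,1),\qquad(Y_i|P)\overset{\text{iid}}\sim P,\qquad H=\mathrm N(0,A),\tag{3}$$

for a fixed $A>0$. Call (3) *consistent at* $P_0$ if, when $f_0=f_{P_0}$, the posterior mass of each weak neighborhood of $P_0$ tends to 1 in probability.

In (3) the prior mean of $f_P$ is a normal density, so $\int e^{sx^2}f_P<\infty$ almost surely for small $s>0$. A finite Kullback–Leibler divergence from $f_0$ to $f_P$ thus forces $\int x^2f_0<\infty$, as claimed earlier.

### 1.2 Outline of the Text

Section 2 states the criterion. Section 3 applies it to examples and to truncated priors. Section 4 gives bounds for the prediction rule of the classification variables, and Section 5 uses them to replace the Kullback–Leibler condition. Proofs are in the Appendix.

## 2. THE CONSISTENCY CRITERION

For integers $t\ge0$, put

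$$v_k(t)=\frac{a_k}{a_k+b_k+t},\qquad\pi_k(t)=v_k(t)\prod_{j<k}\{1-v_j(t)\}.$$

The $\pi_k(t)$ are the mean weights after $t$ is added to every $b_k$. For $t\ge1$, let $\rho_t$ be the $t$th largest of $\pi_1(t),\pi_2(t),\dots$.

Let $K_1,K_2,\dots$ be the classification variables, which given the weights are iid with $\mathbb P(K_i=k)=p_k$. Let $Q_n$ be the prior probability that $K_{2i-1}=K_{2i}$ for $i=1,\dots,n$ and that these $n$ values are distinct.

**Theorem 1.** Under (1), the following are equivalent.

(a) For some $C<\infty$,
$$\rho_t\ge e^{-Ct}\quad\text{for all }t\ge1.\tag{4}$$

(b) For some $C'<\infty$, $Q_n\ge e^{-C'n^2}$ for all $n\ge1$.

(c) For every strictly positive kernel, every $H$, and every $f_0$ in the $\mathcal L_1$ support, the posterior is weakly consistent.

(d) Model (3) is consistent at every probability measure $P_0$ on $\Re$.

When these hold, the convergence in (2) is exponentially fast.

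Thus the single model (3) decides whether the prior is reliable for all positive kernels at once.

### 2.1 The Form of the Inconsistency

Choose continuous, compactly supported $\varphi_j:\Re\to[0,1]$ such that $d(\mu,\nu)=\sum_j2^{-j}|\mu\varphi_j-\nu\varphi_j|$ metrizes vague convergence of subprobability measures. On probability measures, $d$ metrizes weak convergence. Define the $d$-compact set

$$\mathcal D=\{u\delta_z+vH:\ z\in\Re,\ u,v\ge0,\ u+v\le1\}.$$

**Theorem 2.** Suppose that (1) holds and (4) fails for every $C$. In model (3), there is a weakly dense $G_\delta$ set of $P_0\notin\mathcal D$ with the following property. Along a deterministic subsequence of sample sizes, depending on $P_0$,

$$\Pi(d(P,\mathcal D)>\eta\mid\mathbf X)\to0\quad\text{in probability, for every }\eta>0.$$

However many subpopulations $P_0$ has, the posterior along this subsequence retains at most one atom of appreciable weight in a bounded region. The remaining mass reverts to $H$ or escapes to infinity.

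### 2.2 Density Estimation

In model (3), consistency for $P$ implies $\mathcal L_1$ consistency for $f_P$, by Scheffé's theorem. The same strengthening is available when the variances are mixed too.

**Theorem 3.** Assume (1) and (4). Let $f(\cdot|y)$ be the $\mathrm N(\mu,\sigma^2)$ density, $y=(\mu,\sigma)$, and let $H$ have full support on $\Re\times(0,\infty)$. For every Lebesgue density $f_0$ on $\Re$ and every $\eta>0$,

$$\Pi(\|f_P-f_0\|_1>\eta\mid\mathbf X)\to0\quad\text{a.s.}$$

No moment, smoothness or entropy condition is placed on $f_0$, and no tail condition is placed on $H$.

## 3. EXAMPLES AND TRUNCATIONS

### 3.1 A Series Test

**Corollary 1.** Assume (1) and $\log(1+b_k/a_k)=O(k)$. Then (4) holds for some $C$ if and only if

$$\sum_{k=1}^n\log\Big(1+\frac{a_k}{b_k+n}\Big)=O(n).\tag{5}$$

This gives the following examples.

(a) The Pitman–Yor process has $a_k=1-a$ and $b_k=b+ka$, so it satisfies (5). So does every prior with iid beta sticks.

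(b) Let $a_k=k^\alpha$ and $b_k=k^\beta$, where $\alpha\ge0$ and $0\le\beta\le\alpha+1$, so that the weights sum to 1. If $\alpha\le\max(1,\beta)$, each term in (5) is at most $\log2$. Otherwise the terms with $k\ge n/2$ diverge uniformly. The criterion is therefore $\alpha\le\max(1,\beta)$.

(c) The priors with $\mathrm{Beta}(k,1)$ and $\mathrm{Beta}(k^2,k)$ sticks have the same mean weights, $k/(k+1)!$. In model (3) the first is consistent everywhere and the second is generically inconsistent.

(d) Small sticks can also cause failure. Let $a_k=1$ and let $b_k$ be nondecreasing with $\sum1/b_k=\infty$. Then $\rho_t\le1/b_t$, and with Corollary 1 the criterion becomes $\log(1+b_k)=O(k)$. A sequence with long constant stretches and very large jumps violates it.

### 3.2 Truncated Priors

The blocked Gibbs sampler works with the prior obtained by setting $V_N=1$. We allow a deterministic level $N=N_n$.

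**Theorem 4.** Assume (1), (5), and $\log(1+b_k/a_k)=O(k)$. With the prior truncated at $N_n$, model (3) is consistent at every $P_0$ if and only if $\liminf N_n/n>0$.

For short truncations, a familiar distribution already causes failure.

**Proposition 1.** In model (3), truncate a Pitman–Yor or Dirichlet process at $N_n\le n^{1/7}$, and let $P_0$ be standard Cauchy. For each $R>0$, the posterior probability that $P$ has more than two atoms in $[-R,R]$ tends to 0 in probability.

The untruncated posterior is consistent here, by Theorem 1. Theorem 2 of Ishwaran and James (2001) shows that $N$ of order $\log n$ approximates the Dirichlet process marginal density in $\mathcal L_1$. There is no conflict, because that distance concerns data generated from the prior.

## 4. THE PREDICTION RULE FOR CLASSIFICATION VARIABLES

We call the indices $k$ *slots*. A *labeling* $\mathbf K$ assigns a slot to each point of a finite set. Let $M_k$ be the number of points in slot $k$, and let $M_{>k}$ and $M_{\ge k}$ be the corresponding tail sums. Write $B(\cdot,\cdot)$ for the beta function. The prior probability of $\mathbf K$ is

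$$w(\mathbf K)=\prod_k\frac{B(a_k+M_k,\,b_k+M_{>k})}{B(a_k,b_k)}.\tag{6}$$

Deleting points can only increase $w$. The conditional probability that one more point falls in slot $k$ is

$$q(k|\mathbf K)=\frac{a_k+M_k}{a_k+b_k+M_{\ge k}}\prod_{j<k}\frac{b_j+M_{>j}}{a_j+b_j+M_{\ge j}}.\tag{7}$$

These formulas express the conjugacy on which the blocked Gibbs sampler is built.

When (4) holds we enlarge $C$ so that $C\ge2/c$. Let $G(t)$ consist of the first $t$ slots with $v_k(t)\ge e^{-Ct}$. At least $t$ such slots exist, because $v_k(t)\ge\pi_k(t)$.

**Lemma 1.** Assume (4). Let $\mathbf K$ label $m$ points, let $k\in G(t)$, and suppose that at most $r$ slots of $G(t)$ preceding $k$ are empty. Then

$$q(k|\mathbf K)\ge\frac{c+M_k}{c+m}\,e^{-(3C+1)t}(1+t/c)^{-(r+1)}.$$

The next lemma does not assume (4). For a list $\lambda$ of block sizes, let $\Phi(\lambda)$ be the probability that the classification variables induce a given partition with these sizes. Let $\Phi_1(\lambda)$ be the probability that they do so and leave slot 1 empty.

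**Lemma 2.** (a) If the list $(\lambda,2)$ sums to $m$ and has at least $t$ entries equal to 2, then

$$\Phi(\lambda,2)\le m(1+m/c)^4\rho_t^{\,t/m}\,\Phi(\lambda).$$

(b) If $\lambda$ has $j$ entries, none larger than $s$, then $\Phi(\lambda,s)\le(j+1)\Phi_1(\lambda)$.

## 5. REPLACING THE KULLBACK–LEIBLER CONDITION

In this section (4) holds, the kernel is strictly positive, and $f_0$ is in the $\mathcal L_1$ support. For $S\subset[n]=\{1,\dots,n\}$, define

$$g(S)=\int\prod_{i\in S}\frac{f(X_i|y)}{f_0(X_i)}H(dy),\qquad\ell(S)=\int\prod_{i\in S}\frac{f_P(X_i)}{f_0(X_i)}\Pi(dP).$$

Both are almost surely positive and finite. If $S_k(\mathbf K)$ is the cluster of points in slot $k$, then

$$\ell(S)=\sum_{\mathbf K}w(\mathbf K)\prod_kg(S_k(\mathbf K)),\tag{8}$$

where the sum is over labelings of $S$. Let $\ell_J(S)$ be the part of (8) in which slots $1,\dots,J$ are empty.

### 5.1 Vacating the First Slots

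Think of $O$ below as a set of outliers and $O'$ as the most remote among them. We vacate the first $J$ slots by moving a few lightly occupied clusters outward through blocks of geometrically growing size. Only points of $O'$ make the move. The other displaced points form a small set $D$, which is dropped.

**Lemma 3.** Fix $J\ge1$ and $\beta,\gamma>0$, and put $C_1=16(3C+2)$. Almost surely, for all large $n$ and all $O'\subset O\subset[n]$ with $|O'|\le\beta n$,

$$\ell(O)\le e^{(C_1J\beta+\gamma)n}\sum_{D\subset O\setminus O',\ |D|\le\gamma n}\ell_J(O\setminus D).$$

It is essential that $J$ multiplies only $\beta$. A cost proportional to $J|O|$ would be too large when $f_0$ is approximated slowly by finite mixtures.

### 5.2 A Relative Bound for the Marginal Density

Schwartz's argument uses the bound $\ell([n])\ge e^{-\epsilon n}$, which is unavailable here. We use the following substitute.

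**Lemma 4.** For each $\epsilon>0$, almost surely for all large $n$,

$$\ell([n])\ge e^{-\epsilon n}\min_{O\subset[n],\,|O|\le\epsilon n}\ell(O).$$

Any larger deficit in the marginal density can thus be attributed to a small subsample. We condition on that subsample and apply Schwartz's testing argument to the rest.

**Lemma 5.** Let $\mathcal A$ be a measurable set of mixing distributions and let $\tau\in(0,1)$. Suppose that for all large $n$ and each $O\subset[n]$ with $|O|\le\tau n$, there is an event $\mathcal T$ determined by $(X_i:i\notin O)$ such that

$$F_0^n(\mathcal T)\le e^{-\tau n},\qquad\int_{\mathcal A}F_P^n(\mathcal T^c)\,\Pi(dP|\mathbf X_O)\le e^{-\tau n}\quad\text{a.s.}$$

Then $\Pi(\mathcal A|\mathbf X)\to0$ exponentially fast, almost surely.

## APPENDIX: PROOFS

### A.1 Proof of Lemma 1

Because $a_j+b_j\ge c$,

$$\frac{b_j+M_{>j}}{a_j+b_j+M_{\ge j}}\ge\{1-v_j(M_{>j})\}\frac{c+M_{>j}}{c+M_{\ge j}}.$$

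Over $j<k$, the last factors telescope to $(c+M_{\ge k})/(c+m)$. Since $(c+x)/(a_k+b_k+x)$ increases in $x$,

$$\frac{(a_k+M_k)(c+M_{\ge k})}{a_k+b_k+M_{\ge k}}\ge\frac{(a_k+M_k)(c+M_k)}{a_k+b_k+M_k}\ge v_k(0)(c+M_k).$$

As $v_k(0)\ge e^{-Ct}$, (7) gives

$$q(k|\mathbf K)\ge\frac{c+M_k}{c+m}\,e^{-Ct}\prod_{j<k}\{1-v_j(M_{>j})\}.\tag{9}$$

By (4) and the definition of $G(t)$, some slot $k'\ge\max G(t)$ has $\pi_{k'}(t)\ge e^{-Ct}$. Hence

$$\prod_{j<k}\{1-v_j(t)\}\ge e^{-Ct}.\tag{10}$$

We compare the products in (9) and (10). If $j<k$ and $j\notin G(t)$, then $v_j(t)<e^{-Ct}$, so $b_j+t>c(e^{Ct}-1)\ge2t$. Thus $a_j/b_j\le2a_j/(b_j+t)$, and

$$1-v_j(M_{>j})\ge(1+a_j/b_j)^{-1}\ge\{1-v_j(t)\}^2.$$

If $j\in G(t)$ and $0\le i\le\min(M_{>j},t)$, then

$$1-v_j(M_{>j})\ge\{1-v_j(t)\}\frac{c+i}{c+t}.$$

For the empty slots of $G(t)$ preceding $k$, take $i=0$. For the occupied ones, read from right to left, we can take $i=0,1,2,\dots$. The resulting factors $(c+i)/(c+t)$ have product at least

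$$(1+t/c)^{-(r+1)}\prod_{i=1}^{t-1}\frac it\ge(1+t/c)^{-(r+1)}e^{-t}.$$

Combining these bounds with (9) and the square of (10) proves the lemma.

### A.2 Proof of Lemma 2

(a) If $\mathbf K$ labels at most $m$ points, then (7) and (1) give

$$q(k|\mathbf K)\le(1+m/c)\,v_k(0)\prod_{j<k}\{1-v_j(m)\}\le(1+m/c)^2\pi_k(m).$$

Because $m\ge t$,

$$1+\frac{a_j}{b_j+m}\ge1+\frac tm\,\frac{a_j}{b_j+t}\ge\Big(1+\frac{a_j}{b_j+t}\Big)^{t/m}.$$

Also $v_k(m)\le v_k(t)^{t/m}$. Therefore $\pi_k(m)\le\pi_k(t)^{t/m}$.

Fewer than $t$ slots have $\pi_k(t)>\rho_t$. In every labeling of $(\lambda,2)$, some block of size 2 thus lies in a slot with $\pi_k(t)\le\rho_t$. There are at most $m$ choices for this block, and by exchangeability we may draw it last. It follows that

$$\Phi(\lambda,2)\le m\,\Phi(\lambda)(1+m/c)^4\sum_{k:\,\pi_k(t)\le\rho_t}\pi_k(m)^2.$$

The sum is at most $\rho_t^{t/m}$, because $\sum_k\pi_k(m)\le1$.

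(b) The labelings in which no block of $\lambda$ occupies slot 1 contribute at most $\Phi_1(\lambda)$. Suppose instead that a given block of $\lambda$, of size $u$, occupies slot 1. Delete it, together with $s-u$ specified points of the additional block. What remains is a partition with sizes $\lambda$ that avoids slot 1. Each of these $j$ cases therefore contributes at most $\Phi_1(\lambda)$.

### A.3 Proof of Lemma 3

Put $\psi(s)=s\log(en/s)$, with $\psi(0)=0$. On $[0,n]$ this function is increasing and $\psi(s)\ge s$. Also $\binom ns\le e^{\psi(s)}$.

*Step 1: Removing points from a cluster.* For fixed $S'\subset S$, we have $\mathrm E\{g(S)|\mathbf X_{S'}\}\le g(S')$. There are at most $e^{2\psi(s)}$ such pairs with $|S|=s$. By Markov's inequality, the statement

$$g(S)\le n^3e^{2\psi(|S|)}g(S')\quad\text{for all }S'\subset S\subset[n]\tag{11}$$

fails with probability at most $n^{-2}$. It therefore holds for all large $n$, almost surely. The rest of the proof is deterministic.

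*Step 2: Blocks of slots.* Let $t_j=4^jL$. Choose the integer $L\ge4J$ so large that

$$\{J(j+1)+1\}\log(1+t_j/c)+\log(1/c)\le t_j\quad\text{for all }j\ge0,\tag{12}$$

$$\theta:=\sum_{j\ge0}\frac{4J^2}{t_j}\log\frac{et_j}{4J}\le\frac\gamma5.$$

Define disjoint blocks $B_0=\{1,\dots,L\}$ and $B_j=G(t_j)\setminus(B_0\cup\dots\cup B_{j-1})$. Then $t_j/2\le|B_j|\le t_j$.

Fix a labeling $\mathbf K$ of $O$, with clusters $S_k$. Give slot $k$ the *load* $|S_k\cap O'|+\beta M_k$. The total load is at most $2\beta n$. In each block *select* the $J$ slots of smallest load, preferring smaller indices in case of ties.

The selected slots of $B_j$ carry at most a fraction $2J/t_j$ of that block's load. Let $u_j$ be the number of points of $O'$ that they contain. Then

$$\sum_jt_ju_j\le4J\beta n,\qquad M_k\le4Jn/t_j\ \text{ for each selected }k\in B_j.\tag{13}$$

In particular,

$$\sum_{k\text{ selected}}M_k\le\sum_{k\text{ selected}}\psi(M_k)\le\theta n.\tag{14}$$

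Let $j^*$ be the first $j$ for which $B_j$ has at least $J$ empty slots. Either $j^*=0$, or $|B_{j^*-1}|\le|O|+J$ and hence

$$t_{j^*}\le8(|O|+J).\tag{15}$$

Thus $j^*=O(\log n)$. The selected slots of $B_{j^*}$ are empty.

*Step 3: The new labeling.* Remove all points from the selected slots of $B_0,\dots,B_{j^*-1}$. Let $D$ be the set of removed points outside $O'$. By (14), $|D|\le\gamma n$.

For each $j<j^*$, match the selected slots of $B_j$ in order with those of $B_{j+1}$. Insert each set $S_k\cap O'$ into the slot matched with $k$. The selected slots of $B_0$ remain empty. Finally, permute $B_0$ so that they become slots $1,\dots,J$. Call the result $\mathbf K'$. It is one of the labelings counted in $\ell_J(O\setminus D)$.

*Step 4: Prior probability.* The removals do not decrease $w$.

Consider an insertion into a selected slot $k\in B_j$, where $1\le j\le j^*$. In each earlier block, all empty slots are selected. In $B_j$, all empty slots preceding $k$ are selected, by the selection rule. Since $G(t_j)\subset B_0\cup\dots\cup B_j$, Lemma 1 applies with $r=J(j+1)$, and it continues to apply as points are inserted.

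By (12) and the inequality $c+i\ge c(i+1)$, inserting $u$ points into slot $k$ multiplies $w$ by at least

$$\frac{u!}{n^u}\,e^{-(3C+2)t_ju}\ge\exp\{-\psi(u)-(3C+2)t_ju\}.$$

By (13), (14), and $t_{j+1}=4t_j$, all insertions together multiply $w$ by at least $e^{-(\theta+C_1J\beta)n}$.

It remains to account for the permutation. For fixed $x>0$, the ratio $\Gamma(x+M)/M!$ lies between $n^{-O(1)}$ and $n^{O(1)}$ for $0\le M\le n$. Up to such factors, the first $L$ terms of (6) have product

$$M_1!\cdots M_L!\,M_{>L}!\,/\,M_{\ge1}!.$$

This expression, and the other terms of (6), are unchanged by permuting $B_0$. Hence

$$w(\mathbf K)\le n^{O(1)}e^{(\theta+C_1J\beta)n}w(\mathbf K').$$

*Step 5: Likelihood and multiplicity.* At most $Jj^*$ clusters lost points. By (11) and (14),

$$\prod_kg(S_k(\mathbf K))\le e^{2\theta n+O(\log^2n)}\prod_kg(S_k(\mathbf K')).$$

We can recover $\mathbf K$ from $\mathbf K'$, the permutation, the emptied slots, and their original clusters. The permutation, slots and cluster sizes can be chosen in $e^{O(\log^2n)}$ ways. Given the sizes, (14) allows at most $e^{\theta n}$ choices of the clusters.

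Summing over $\mathbf K$ in (8) gives the asserted inequality with exponent $(4\theta+C_1J\beta)n+O(\log^2n)$. The implied constants do not depend on $O$ or $O'$. Since $5\theta\le\gamma$, the lemma follows.

### A.4 Proof of Lemma 4

Choose $0<\delta\le\min(\epsilon,1/2)$ such that

$$-\log(1-\delta)+\delta\log(2/\delta^2)\le\epsilon/4.$$

For a given $J$, call $(V_k,Z_k)_{k\le J}$ the *head*, and write

$$f_P=h+Rf_{P'},\qquad h=\sum_{k\le J}p_kf(\cdot|Z_k),\qquad R=1-\sum_{k\le J}p_k.$$

Here $P'$ is independent of the head. Because $f_0$ is in the $\mathcal L_1$ support, we can fix $J$ so that $\|h-f_0\|_1<\delta^2/2$ with positive probability.

The vector $(p_1,\dots,p_J)$ is independent of the atoms and has a positive density on $\{p_k>0,\ \sum_{k\le J}p_k<1\}$. Multiplying it by $1-\delta^2/2$ therefore takes events of positive probability to events of positive probability. We obtain a set $\mathcal H$ of heads, with $\Pi(\mathcal H)>0$, on which

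$$\|h-f_0\|_1<\delta^2,\qquad R\ge\delta^2/2.$$

On this set $F_0\{h<(1-\delta)f_0\}<\delta$.

Next put $\beta=\epsilon/(4C_1J)$. Since $h>0$ everywhere, we can shrink $\mathcal H$, keeping its probability positive, and find $\zeta\in(0,1/2)$ such that $F_0\{h<\zeta f_0\}<\beta$ throughout $\mathcal H$. Lastly choose $\gamma>0$ with $\gamma\{1+\log(1/\zeta)\}\le\epsilon/4$.

For each head in $\mathcal H$, define

$$O=\{i\le n:h(X_i)<(1-\delta)f_0(X_i)\},\qquad O'=\{i\le n:h(X_i)<\zeta f_0(X_i)\}.$$

Let $\mathcal H_n\subset\mathcal H$ be the set on which $|O|\le\delta n$ and $|O'|\le\beta n$. The strong law and Fubini's theorem give $\Pi(\mathcal H_n)\to\Pi(\mathcal H)$ almost surely.

Fix a head in $\mathcal H_n$, expand $\prod_i\{h(X_i)+Rf_{P'}(X_i)\}/f_0(X_i)$, and integrate over $P'$. For every $S$,

$$\mathrm E\prod_{i\in S}\frac{f_{P'}(X_i)}{f_0(X_i)}=\frac{\ell_J(S)}{\mathrm E(R^{|S|})}\ge\ell_J(S),$$

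where the expectations are under the prior. Keep only the terms in which $P'$ accounts for a set $S=O\setminus D$, with $D\subset O\setminus O'$ and $|D|\le\gamma n$. By Lemma 3, their sum is at least

$$(1-\delta)^n\zeta^{\gamma n}(\delta^2/2)^{\delta n}\sum_D\ell_J(O\setminus D)\ge e^{-3\epsilon n/4}\ell(O).$$

Integrating over $\mathcal H_n$ completes the proof.

### A.5 Proof of Lemma 5

Put

$$I(O)=\int_{\mathcal A}\prod_{i\notin O}\frac{f_P(X_i)}{f_0(X_i)}\,\Pi(dP|\mathbf X_O).$$

For every $O$, we have $\Pi(\mathcal A|\mathbf X)=I(O)\ell(O)/\ell([n])$.

For fixed $O$ with $|O|\le\tau n$, conditioning on $\mathbf X_O$ gives $\mathrm E\{I(O)1_{\mathcal T^c}\}\le e^{-\tau n}$. Hence $I(O)>e^{-\tau n/2}$ has probability at most $2e^{-\tau n/2}$.

Take $\epsilon\le\tau/4$ so small that there are at most $e^{\tau n/4}$ sets with $|O|\le\epsilon n$. By the Borel–Cantelli lemma, almost surely $I(O)\le e^{-\tau n/2}$ for all these sets and all large $n$. The minimizing set in Lemma 4 then gives $\Pi(\mathcal A|\mathbf X)\le e^{-\tau n/4}$.

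### A.6 Proof of Theorem 2

We use a category argument in the manner of Freedman (1965). Let $\mathcal O_j$ be the set of $P_0$ for which

$$\mathrm E\,\Pi(d(P,\mathcal D)>1/j\mid X_1,\dots,X_n)<1/j\quad\text{for some }n\ge j.$$

This set is open, since $P_0\mapsto f_{P_0}$ is continuous from the weak topology to $\mathcal L_1$. The complement of $\mathcal D$ is open and dense among probability measures. By Baire's theorem, it suffices to show that each $\mathcal O_j$ is dense.

*Step 1: A perturbation.* Fix a compactly supported $P_1$, an $\epsilon\in(0,1/2)$, and $\eta>0$. As (4) fails, we can let $t\to\infty$ along a sequence on which $\omega_t=-t^{-1}\log\rho_t\to\infty$. Put

$$n=\lceil6t/\epsilon\rceil,\qquad P_0=(1-\epsilon)P_1+\frac\epsilon{6t}\sum_{j=1}^{6t}\delta_{T^j}.$$

We show that $\mathrm E\,\Pi(d(P,\mathcal D)>\eta|\mathbf X)\to0$ when first $T\to\infty$ and then $t\to\infty$. This proves density.

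Call the observations generated by $P_1$ the *bulk*, and let $n'$ be their number. The observations generated by $\delta_{T^j}$ form *group* $j$. We take the memberships, the bulk values and the normal errors to be the same for all $T$.

The sizes of any two groups converge to independent Poisson(1) variables, and $1/(2e)>1/6$. Chebyshev's inequality, a union bound and the law of large numbers therefore give the following, with probability tending to 1:

- at least $t$ groups have size 2;
- no group is larger than $s=\lceil\sqrt n\rceil$;
- $\sum_{\text{bulk}}X_i^2\le\kappa n$, for a constant $\kappa$ depending on $P_1$.

Fix such an outcome, and let $\lambda$ list the sizes of the nonempty groups.

*Step 2: Each group takes one atom.* The posterior probability of a partition $\mathcal C$ of $[n]$ is proportional to a positive factor not involving $T$, multiplied by $e^{\Lambda(\mathcal C)/2}$, where

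$$\Lambda(\mathcal C)=\sum_{S\in\mathcal C}\frac{(\sum_{i\in S}X_i)^2}{|S|+1/A}.$$

Let $\mathcal C^*$ consist of the nonempty groups and the bulk. Suppose some nonempty group is not a block of $\mathcal C$. Let $j$ index the highest such group, let $u$ be its size, and let $u_S$ count its points in $S$. The higher groups cancel, so as $T\to\infty$,

$$T^{-2j}\{\Lambda(\mathcal C)-\Lambda(\mathcal C^*)\}\to\sum_{S\in\mathcal C}\frac{u_S^2}{|S|+1/A}-\frac{u^2}{u+1/A}<0.\tag{16}$$

The inequality holds because $\sum_Su_S=u$, and $u_S/(|S|+1/A)<u/(u+1/A)$ unless $S$ is exactly group $j$.

Thus the event $\Omega$ that every nonempty group is a block has posterior probability tending to 1. Given $\Omega$, the atoms of the groups are normal with bounded variances and means tending to infinity.

Call a slot *free* if no group occupies it. Let $P^\circ$ be the part of $P$ in the free slots, and let $U$ be its mass. We have shown that $d(P,P^\circ)\to0$ in posterior probability as $T\to\infty$.

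*Step 3: Comparison with the prior.* Let $1_\lambda$ indicate that the labels of the nonbulk points induce the partition into groups. Given $\Omega$ and $\mathbf X$, the weights, group labels and free atoms have density proportional to $1_\lambda\prod_{\text{bulk}}f_{P^\circ}(X_i)$ with respect to the prior.

The product is at most $U^{n'}$. By Jensen's inequality, its mean over the free atoms is at least

$$U^{n'}\exp\Big\{\sum_{\text{bulk}}\int\log f(X_i|y)H(dy)\Big\}\ge U^{n'}e^{-\kappa'n},$$

where $\kappa'$ depends only on $\kappa$ and $A$. Hence, for any event $\mathcal A$ concerning these variables,

$$\Pi(\mathcal A|\Omega,\mathbf X)\le e^{\kappa'n}\,\frac{\mathrm E(1_\lambda1_{\mathcal A}U^{n'})}{\mathrm E(1_\lambda U^{n'})},\tag{17}$$

with expectations under the prior. Restricting to labelings that leave slot 1 free gives

$$\mathrm E(1_\lambda U^{n'})\ge\Phi_1(\lambda)\,\mathrm E\{V_1^{n'}(1-V_1)^{n-n'}\}\ge\Phi_1(\lambda)\,3^{-n}\,\mathbb P(\tfrac13\le V_1\le\tfrac23).\tag{18}$$

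*Step 4: At most one large free atom.* Let $\mathcal A_1$ be the event that two free slots have weight at least $n^{-2}$. On this event, $s+2$ further draws form new blocks of sizes $s$ and 2 with probability at least $n^{-2(s+2)}$. The list $(\lambda,s,2)$ sums to at most $2n$. The two parts of Lemma 2 therefore give

$$\mathrm E(1_\lambda1_{\mathcal A_1})\le n^{2(s+2)}\Phi(\lambda,s,2)\le e^{O(n)}\rho_t^{\,t/(2n)}\Phi_1(\lambda).$$

By (17) and (18),

$$\Pi(\mathcal A_1|\Omega,\mathbf X)\le\exp\{O(n)-\omega_tt^2/(2n)\}.$$

This tends to 0 uniformly in $T$, because $t/n\to\epsilon/6$.

*Step 5: The small free atoms reproduce $H$.* Let $u\delta_z$ be the heaviest free atom. Let $\mathcal A_2$ be the event that $\mathcal A_1$ fails and

$$d\big(P^\circ,\ u\delta_z+(U-u)H\big)>\eta/2.$$

Choose $r$ with $2^{-r}\le\eta/4$. On $\mathcal A_2$, the two measures differ by more than $\eta/4$ on one of $\varphi_1,\dots,\varphi_r$.

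Off $\mathcal A_1$, the squares of the other free weights sum to at most $n^{-2}$. Given the weights and group labels, Hoeffding's inequality bounds the prior probability of $\mathcal A_2$ by $2re^{-\eta^2n^2/8}$. By (17),

$$\Pi(\mathcal A_2|\Omega,\mathbf X)\le2r\exp(\kappa'n-\eta^2n^2/8)\to0.$$

Outside $\mathcal A_1\cup\mathcal A_2$ we have $d(P^\circ,\mathcal D)\le\eta/2$. Together with Step 2, this proves the theorem.

### A.7 Proof of Theorem 1

*(a) implies (b).* Fill the slots of $G(n)$ from left to right, with two points each. By Lemma 1 with $r=0$, each of the $2n$ steps has probability at least $e^{-O(n)}$.

*(b) implies (a).* Lemma 2(a) bounds $Q_j/Q_{j-1}$ for $t<j\le2t$. Multiplying these bounds gives

$$e^{-4C't^2}\le Q_{2t}\le\{4t(1+4t/c)^4\rho_t^{1/4}\}^t,$$

which implies (4).

*(a) implies (c).* Let $\mathcal A$ be the set in (2). Let $\mathcal T$ be the event that the average of $\varphi(X_i)$ over $i\notin O$ differs from $F_0\varphi$ by more than $\eta/2$. Hoeffding's inequality verifies the hypotheses of Lemma 5 for small $\tau$. This also gives the exponential rate.

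*(c) implies (d).* In model (3), the prior has full weak support and $P\mapsto f_P$ is continuous into $\mathcal L_1$. Hence every $f_{P_0}$ is in the $\mathcal L_1$ support. The normal characteristic function has no zeros, so weak convergence of $F_P$ to $F_{P_0}$ implies weak convergence of $P$ to $P_0$.

*(d) implies (a).* If (a) fails, take $P_0$ from Theorem 2. Since $d(P_0,\mathcal D)>0$, a neighborhood of $P_0$ has posterior mass tending to 0 along a subsequence.

### A.8 Proof of Theorem 3

Finite normal mixtures are $\mathcal L_1$ dense among densities, so every $f_0$ is in the $\mathcal L_1$ support. We apply Lemma 5 to $\mathcal A=\{\|f_P-f_0\|_1>20\eta\}$, with tests in the style of Yatracos (1985).

Choose a compact set $\mathcal Y_0$ with $H(\mathcal Y_0^c)\le\eta/2$, and let $\kappa>0$ be small. Let $\mathcal S_n$ be the event that, after some set of at most $2\kappa n$ slots is set aside, the remaining atoms outside $\mathcal Y_0$ have total weight at most $\eta$.

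For $|O|\le\kappa n$, condition on $\mathbf X_O$, its labels and all the weights. Set aside the occupied slots and those of weight above $1/(\kappa n)$. The other atoms are iid $H$, and their squared weights sum to at most $1/(\kappa n)$. By Hoeffding's inequality,

$$\Pi(\mathcal S_n^c|\mathbf X_O)\le e^{-\eta^2\kappa n/2}.$$

The kernels indexed by $\mathcal Y_0$ have a finite $\eta$-net in $\mathcal L_1$, and $f_0$ is within $\eta$ of a finite normal mixture. On $\mathcal S_n$, for large $n$, the function $f_P-f_0$ is therefore within $4\eta$ of a linear combination $\chi$ of at most $3\kappa n$ normal densities. The last $\eta$ allows a perturbation that makes their variances distinct.

A nonzero linear combination of $m$ normal densities with distinct variances has at most $2(m-1)$ zeros (Kalai, Moitra, and Valiant 2010). On $\mathcal A\cap\mathcal S_n$ we have $\|\chi\|_1>16\eta$. The sets $\{\chi>0\}$ and $\{\chi<0\}$ then belong to the class $\mathcal I$ of unions of at most $7\kappa n$ intervals. One of them, say $I$, satisfies $|F_P(I)-F_0(I)|>4\eta$.

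Let $\hat F$ be the empirical distribution of $(X_i:i\notin O)$, and put

$$\mathcal T=\Big\{\sup_{I\in\mathcal I}|\hat F(I)-F_0(I)|>2\eta\Big\}.$$

For a class of Vapnik–Chervonenkis dimension at most $v\le m$, the uniform deviation of an empirical distribution of size $m$ exceeds $\eta$ with probability at most $8(em/v)^ve^{-m\eta^2/32}$ (Devroye, Györfi, and Lugosi 1996, Chapters 12–13). Here $v=14\kappa n$ and $n/2\le m\le n$.

Thus $F_0^n(\mathcal T)$, and $F_P^n(\mathcal T^c)$ on $\mathcal A\cap\mathcal S_n$, are at most $8\exp\{\psi(14\kappa n)-n\eta^2/64\}$. This is exponentially small for small $\kappa$. Lemma 5 applies with a sufficiently small $\tau\le\kappa$.

### A.9 Proof of Corollary 1

For $k\le t$, the hypotheses give

$$v_k(t)\ge v_k(0)/(1+t/c)\ge e^{-O(t)}.\tag{19}$$

With (5), this yields $\pi_k(t)\ge e^{-O(t)}$ for all $k\le t$, and hence (4).

Conversely, (4) provides a slot $k>n$ with $\pi_k(n+1)\ge e^{-C(n+1)}$. Therefore

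$$\sum_{j\le n}\log\Big(1+\frac{a_j}{b_j+n+1}\Big)\le C(n+1).$$

Replacing $n+1$ by $n$ in the denominators at most doubles each term.

### A.10 Proof of Theorem 4

Suppose $\liminf N_n/n>0$. By (19), we can enlarge $C$ so that $G(t)=\{1,\dots,t\}$. In the proof of Lemma 4, also require $8\delta<\liminf N_n/n$. Lemma 3 is needed only for $|O|\le\delta n$, so by (15) its construction involves only slots below $N_n$ when $n$ is large.

Truncation leaves the factors of (6) for those slots unchanged, replaces the factor for slot $N_n$ by 1, and leaves (7) unchanged for $k<N_n$. The event (11) and the set of heads do not depend on $N_n$. The proofs of Lemmas 3–5 thus apply as written, and consistency follows as in Section A.7.

Now suppose $N_n/n\to0$ along a subsequence. For $n$ in it, use the perturbation of Section A.6 with $t=\lfloor\epsilon n/6\rfloor$. With probability tending to 1, at least $N_n$ groups are nonempty. The partitions of positive prior probability are those with at most $N_n$ blocks.

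Let $\mathcal C^*$ consist of the highest $N_n-1$ nonempty groups and one block holding all other points. Any other admissible partition fails to have one of those groups as a block. By (16), the posterior concentrates on $\mathcal C^*$ as $T\to\infty$.

Every block of $\mathcal C^*$ contains a group, so all $N_n$ atoms tend to infinity and $d(P,0)\to0$. The category argument, with the zero measure in place of $\mathcal D$, gives a dense $G_\delta$ set of $P_0$ at which the posterior is inconsistent.

### A.11 Proof of Proposition 1

Write $N=N_n$. For $k<N$, the Pitman–Yor stick densities are bounded below on $[1/(2n),1/n]$ by a constant. If all these sticks lie in that interval, every weight is at least $1/(8n)$. Hence $w(\mathbf K)\ge e^{-O(n\log n)}$ for every labeling of $[n]$ with slots at most $N$.

An unnormalized posterior density of $\mathbf Z=(Z_1,\dots,Z_N)$ therefore lies between $e^{-W/2-O(n\log n)}$ and $e^{-W/2}$, where

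$$W(\mathbf Z)=\sum_kZ_k^2/A+\sum_i\min_k(X_i-Z_k)^2.$$

Let $W^*$ be the minimum of $W$. Divide $[\sqrt n,2\sqrt n]$ into $N+1$ cells of equal length $\Delta\ge n^{5/14}/2$. On this interval $f_0$ is at least a constant multiple of $1/n$. With probability tending to 1, the middle third of every cell contains at least $\kappa\Delta$ observations, for some constant $\kappa>0$, and $W^*\le\sum_iX_i^2\le n^3$.

Suppose $\mathbf Z$ has three distinct atoms in $[-R,R]$. Move the middle one to the center of a cell whose interior contains no atom. This raises the first sum in $W$ by at most $4n/A$. Only observations in $[-R,R]$ can lose their nearest atom, and their terms rise by at most $4R^2n$ in total. The terms from the middle third of the chosen cell fall by at least $\kappa\Delta^3/12$ in total. For large $n$ and some $\kappa'>0$, it follows that

$$W(\mathbf Z)\ge y:=W^*+\kappa'n^{15/14}.$$

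On $\{W\ge y\}$ we have $W\ge(1-n^{-3})y+n^{-3}\sum_kZ_k^2/A$. Thus

$$\int_{W\ge y}e^{-W/2}\,d\mathbf Z\le e^{-(1-n^{-3})y/2}(2\pi An^3)^{N/2}.$$

To bound the normalizing constant, fix the nearest-atom assignment at a minimizer $\mathbf Z^*$. This gives a quadratic that dominates $W$ and is itself minimized at $\mathbf Z^*$, with value $W^*$. Hence $W\le W^*+n+N/A$ on $\mathbf Z^*+[0,1]^N$.

The posterior probability of three atoms in $[-R,R]$ is therefore at most $\exp\{-\kappa'n^{15/14}/2+O(n\log n)\}$, which tends to 0.
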